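# The Price of Local Pessimism: Limits of Value Iteration Between Imitation Learning and Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline contextual bandits with $S$ states, $N$ samples and single-policy concentrability $C^\star$, the lower confidence bound (LCB) rule attains the optimal rate $\sqrt{S(C^\star-1)/N}+S/N$ without knowing $C^\star$. Rashidinejad et al. (2021) conjectured that value iteration with LCB does the same in Markov decision processes (MDPs). We disprove the conjecture. The true rate of this algorithm is $\sqrt{S\min\{C^\star,S(C^\star-1)\}/N}+S/N$, which can be $\sqrt S$ times larger. We then show that no local modification repairs it. Every algorithm that computes the value and the action of a state from that state's Bellman targets loses a factor $S^{1/4}$. If it scores each action separately, the factor is $S^{1/2-2^{-H}}$ at horizon $H$, and $S^{1/2}$ when the score is the same at every step. All three exponents are attained. Sharing a single count among the states removes the loss. Rates are stated up to logarithms and polynomial factors of the horizon.

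## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged transitions. Rashidinejad et al. (2021) placed such datasets on one scale, the largest ratio $C^\star$ between the occupancy measure of an optimal policy and the data distribution. Expert demonstrations have $C^\star=1$, and exploratory data have larger values. The benchmark on this scale is

$$\Psi(C^\star):=\sqrt{\frac{S(C^\star-1)}{N}}+\frac SN,$$

which moves from the $1/N$ rate of imitation learning to the $1/\sqrt N$ rate of offline RL. Their results differ between two models.

- **Contextual bandits.** The minimax rate is $\Psi(C^\star)$, and LCB attains it for all $C^\star$ at once.
- **MDPs.** The rate $\Psi(C^\star)$ remains a lower bound. Value iteration with LCB (VI-LCB) attains it when $C^\star-1$ is at most about $1/N$ or at least a constant.

### 1.1 Motivating questions

The range left open consists of datasets that are mostly, but not entirely, expert. Conjecture 1 of Rashidinejad et al. asserts that VI-LCB is optimal there too. Their Conjecture 2 is the episodic version, which we read with the necessary term $S/N$ included. They support it by analyzing a six-state example.

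**Question 1 (The conjecture).** *What is the worst-case sub-optimality of VI-LCB on nearly expert data?*

A failure of one penalty might only reflect a poor confidence interval. One could try Bernstein penalties, quantiles, robust backups, or regularization toward the behavior policy. All of these treat each state as a bandit whose rewards are the Bellman targets $r+\gamma V(s')$.

**Question 2 (Local repair).** *Does any bandit rule, applied state by state inside value iteration, attain $\Psi(C^\star)$ for all $C^\star$? If not, how close can it come?*

### 1.2 Main results

The *price* of an algorithm is the largest ratio, over all $C^\star\ge1$, between its worst-case sub-optimality and $\Psi(C^\star)$.

**Table 1.** The best price in each class, for horizon $H\ge2$. Logarithms and powers of $H$ are omitted.

| Class of algorithms | Best price | Lower bound | Upper bound |
|---|---|---|---|
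| VI-LCB | $S^{1/2}$ | Theorem 1 | Theorem 2 |
| Any per-action score, the same at every step | $S^{1/2}$ | Theorem 3 | Theorem 2 |
| Any per-action scores, varying with the step | $S^{1/2-2^{-H}}$ | Theorem 3 | Theorem 4 |
| Any per-state rule | $S^{1/4}$ | Theorem 3 | Theorem 4 |
| Unrestricted | $1$ | Rashidinejad et al. | Theorem 4 |

**VI-LCB.** For fixed $S$, the conjectured dependence on $C^\star-1$ and $N$ holds in every MDP. The dependence on $S$ fails. A fraction $1/S$ of non-expert samples already raises the error to $\sqrt{S/N}$, the rate for $C^\star=2$.

**Arbitrary backups.** Theorem 3 answers Question 2 in the negative. It does not assume that the rule is pessimistic, monotone or continuous. The proof shows that good performance forces pessimism, and that this pessimism then misleads the rule one step earlier.

**Notation.** We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$. For a measure $\sigma$ on states, $|\sigma|$ is its mass and $\langle\sigma,f\rangle=\sum_s\sigma(s)f(s)$. A point mass is written $\delta_x$.

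## 2 Background and problem formulation

### 2.1 Markov decision processes and offline data

There are $S\ge2$ states and $A$ actions, and the random rewards lie in $[0,1]$. We treat two settings together.

- **Episodic.** Here $\gamma=1$, and the states are partitioned into $H\ge2$ layers that are visited in order. Values after layer $H$ are zero.
- **Discounted.** Here $\gamma\in[1/2,1)$ and $H:=1/(1-\gamma)$.

Let $r$ and $P$ be the mean reward and the transition kernel. Let $V^\pi$ be the value of policy $\pi$, and $J(\pi)=\langle\rho,V^\pi\rangle$ for the initial distribution $\rho$. A deterministic optimal policy $\pi^\star$ has value $V^\star$ and occupancy measure

$$d^\star(s,a)=\frac1H\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a;\pi^\star).$$

The learner sees $N$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$. We write $N(s,a)$ for the counts. The class $\mathsf{MDP}(C^\star)$ consists of the instances with $d^\star\le C^\star\mu$. The *risk* of a learned policy $\hat\pi$ is $\mathbb E[J(\pi^\star)-J(\hat\pi)]$.

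The minimax risk is $\gtrsim\min\{1,\Psi(C^\star)\}$. In the discounted setting this follows from Theorem 7 of Rashidinejad et al. In the episodic setting with $S\ge4H$, it follows from their Theorem 5 by placing a contextual bandit in the last layer.

### 2.2 Statewise value iteration

**Definition 1 (Backup).** A *backup* is a map $F$ from a finite list of (action, target) pairs to a value and an action. The value must lie between $0$ and the largest target, and is $0$ for the empty list. The map may be randomized, independently at each state.

**Definition 2 (Statewise value iteration).** An algorithm is *statewise* if there are backups $F_h$ such that its output solves

$$(V(s),\hat\pi(s))=F_h\Big(\big(a_i,\;r_i+\gamma V(s_i')\big)_{i:\,s_i=s}\Big)\quad\text{for every state }s\text{ in layer }h.$$

The backups may depend on $N,S,A,H$, but not on $C^\star$. We distinguish two properties.

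- The algorithm is *stationary* if $F_h$ does not depend on $h$. In the discounted setting there is a single backup, so this always holds.
- It is an *index algorithm* if each $F_h$ scores every action by a nonnegative function $\Phi_h$ of that action's targets, with $\Phi_h(\emptyset)=0$. It returns the largest score and an action attaining it. Ties may be broken using all the data at the state.

### 2.3 Penalized value iteration

Put $L=4\log(6SAN^2)$ and $u(s,a)=\sqrt{L/\max\{N(s,a),1\}}$. Let $\mathrm{maj}(s)$ be a most sampled action at $s$. Given a *surcharge* $e(s,a)\ge0$ that depends only on counts, solve

$$Q(s,a)=\Big[\hat r(s,a)+\gamma\hat P_{s,a}V-2H\big(u(s,a)+e(s,a)\big)\Big]_+,\qquad V(s)=\max_aQ(s,a).\tag{1}$$

Here $\hat r$ and $\hat P$ are empirical averages, and $Q=0$ on unobserved pairs. Backward induction or contraction gives a unique solution. The policy $\hat\pi$ is greedy, with ties resolved in favor of $\mathrm{maj}(s)$.

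By *VI-LCB* we mean (1) with $e=0$. It is a stationary index algorithm. Algorithms 3 and 4 of Rashidinejad et al. differ from it in their constants, in data splitting with monotone updates (Algorithm 3), and in the absence of clipping (Algorithm 4).

## 3 A warm-up: the exact rate of VI-LCB

### 3.1 Why does VI-LCB abandon the expert?

Consider a state where the expert action leads to a uniformly random one of about $S$ leaves. Each leaf is sampled $m$ times. A worse action leads to a single state, and this route is sampled $2000m$ times.

For large $S$, the expert action is far more frequent in the data. However, every leaf carries a penalty of order $1/\sqrt m$, and averaging over leaves does not shrink a common penalty. The worse route is penalized less, so it wins even when its true value is lower by order $1/\sqrt m$.

**Theorem 1 (Failure of VI-LCB).** *Consider VI-LCB, or Algorithm 3 or 4 of Rashidinejad et al., and write its penalty as $\kappa/\sqrt{\max\{\text{count},1\}}$. For Algorithm 3, let $N$ denote the size of one data fold. Suppose that $S\ge4H$, $C^\star\in(1,2]$ and*

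$$N\min\{C^\star-1,\;1/(HS)\}\ge8000\kappa^2.$$

*Then some two-action instance in $\mathsf{MDP}(C^\star)$ with deterministic rewards has*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\gtrsim\kappa\sqrt{\frac{S\min\{1,\,S(C^\star-1)\}}{N}}.$$

The proof is in Appendix A. For example, take $H=2$, $N=S^2$ and $C^\star=1+1/S$. The conjectured rate is $N^{-1/2}$, while the risk is at least of order $N^{-1/4}$. Both conjectures are therefore false.

### 3.2 Is this the worst case?

**Theorem 2 (VI-LCB sub-optimality).** *On every instance in $\mathsf{MDP}(C^\star)$, VI-LCB satisfies*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\lesssim H^3L\left(\sqrt{\frac{S\min\{C^\star,\,S(C^\star-1)\}}{N}}+\frac SN\right).$$

The proof is in Appendix C. If $C^\star>2$, or if the sample-size condition of Theorem 1 fails, this rate (capped at $1$) matches the minimax lower bound up to logarithms and powers of $H$. The two theorems thus determine the rate for every $C^\star$ and $N$.

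## 4 Limits of statewise value iteration

### 4.1 An information-theoretic lower bound

**Theorem 3 (Information-theoretic limit, statewise algorithms).** *There is a universal constant $S_0$ with the following property. Let $S\ge\max\{S_0,4H\}$ and $N\ge S^7$. For every statewise algorithm there are $C^\star\in[1+S^{-6},S^6]$ and a two-action instance in $\mathsf{MDP}(C^\star)$ such that*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge2^{-21}S^{\theta}\,\Psi(C^\star),$$

*where*

1. *$\theta=1/4$ in general;*
2. *$\theta=1/2-2^{-H}$ for an episodic index algorithm;*
3. *$\theta=1/2$ for a stationary index algorithm, episodic or discounted.*

The proof is in Appendix B. The range of $C^\star$ does not depend on $N$, and the square-root term dominates $\Psi$ throughout that range. The loss therefore affects the leading term and persists as $N\to\infty$.

The exponents in the second case are $1/4,3/8,7/16,\dots$. At $H=1$ the formula gives $0$, in agreement with the optimality of LCB for contextual bandits.

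### 4.2 Are the exponents optimal?

Let $\hat M=\max\{1,\,N-\sum_sN(s,\mathrm{maj}(s))\}$. This counts the samples that disagree with the majority action at their state.

**Theorem 4 (Matching algorithms).** *Algorithm (1) has the following prices.*

1. *If $e(s,a)=S^{1/4}u(s,a)\mathbf 1\{a\ne\mathrm{maj}(s)\}$, the price is $\lesssim H^3L\,S^{1/4}$.*
2. *In the episodic setting, if $e=(t_h-1)u$ on layer $h$ with $t_h=S^{2^{-h}-2^{-H}}$, the price is $\lesssim H^4L\,S^{1/2-2^{-H}}$.*
3. *If $e(s,a)=\sqrt{SL/\hat M}\,\mathbf 1\{a\ne\mathrm{maj}(s)\}$, the price is $\lesssim H^3L$.*

The proof is in Appendix C. The first algorithm is statewise and the second is an index algorithm, so they match Theorem 3. The third is statewise except for its use of $\hat M$. It shows that $\Psi$ is attainable, so the losses in Theorem 3 are caused by locality.

### 4.3 Architecture of the proof

Suppose a statewise algorithm has price $R$. The proof of Theorem 3 has four steps.

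**The backup must follow the targets.** Any law of targets is also the reward law of a bandit. An action with $n$ samples must therefore be chosen once its mean target leads by much more than $R/\sqrt n$.

**Values must be pessimistic.** By the first step, an overvalued state would attract the policy one layer earlier. The backup must avoid overestimation, and a two-point argument then forces it to underestimate some $m$-sample state by order $1/\sqrt m$.

**Pessimism conflicts with imitation.** Use that state for the leaves of the example in Section 3.1. To follow the expert, the backup must reject an action that has about $mS/R^2$ samples and appears to lead by $1/\sqrt m$. The first step allows this only if $R\gtrsim S^{1/4}$.

**An index passes the conflict upward.** An index algorithm can reject that action only by giving it a low score. This produces a state that is undervalued more severely, relative to its sample size, and we use it as the next leaf. A normalized measure of pessimism is squared at each layer, which gives the exponent $2^{-H}$.

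## 5 Related work

### 5.1 Rates under single-policy concentrability

Pessimistic value iteration was analyzed by Jin et al. (2021) and Rashidinejad et al. (2021). Xie et al. (2021b), Shi et al. (2022) and Li et al. (2024) sharpened the horizon dependence of pessimistic methods. Their bounds scale with $C^\star$ or a clipped version of it, and do not vanish with $C^\star-1$.

Rajaraman et al. (2020) established the $S/N$ rate for expert data. Kumar et al. (2022) bound the error of behavior cloning by order $(C^\star-1)+S/N$, and compare it with pessimism when $C^\star-1$ is about $1/N$. We know of no published resolution of the conjectures considered here.

### 5.2 Limits of pointwise penalties

In online RL, Osband and Van Roy (2017) observed that per-state bonuses overstate the uncertainty of an action with many successors. The example in Section 3.1 uses the same mechanism. Pointwise penalties are also known to be loose under function approximation (Zanette et al., 2021; Xie et al., 2021a; Tran et al., 2025). Xiao et al. (2021) study index rules in offline bandits. Theorem 3 differs from these results in holding for every backup, in the tabular model, with sharp exponents.

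### 5.3 Techniques

Using accuracy on one class to force error on another is standard in adaptive estimation (Brown and Low, 1996). Our upper bounds use the first-disagreement coupling from imitation learning (Ross and Bagnell, 2010), and the leave-one-out argument of Agarwal et al. (2020) and Li et al. (2024). Charging for departures from the majority action is a form of proximal pessimism (Buckman et al., 2021).

## 6 Discussion

The adaptivity of LCB does not survive statewise dynamic programming. Good performance on exploratory data requires rarely visited states to be undervalued, and these same low values draw the policy away from an expert. Three questions remain.

- **Horizon and sample size.** We have not optimized the powers of $H$, the constant $S_0$, or the condition $N\ge S^7$.
- **Restricted adaptation.** Theorem 3 uses both large and small values of $C^\star$. A statewise algorithm that only has to handle $C^\star\le2$ may have a smaller price.
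- **Richer backups.** An algorithm could propagate uncertainty separately from value. Our lower bound does not apply to such methods.

## Appendix A: Proof of Theorem 1

### A.1 Conventions for hard instances

These conventions also apply in Appendix B. There are two actions, and $k=\lfloor S/4\rfloor$. Rewards not mentioned are zero.

Decisions matter only at states called *roots*. At every other state the two actions have the same effect, $\pi^\star$ takes action 1, and only action 1 is sampled.

A *sink* is an absorbing state with zero reward. In the episodic setting there is one sink per layer, each leading to the next. An action is *terminal* if it leads to a sink or ends the episode. A *leaf* is a successor of a root whose actions are terminal.

Each root has an *entry probability*, and the remaining probability goes to a sink. In the discounted setting this defines $\rho$. For episodic roots in layer $h$, the same distribution is reached after a fixed path of $h-1$ states. Path states and sinks are called *auxiliary*, and there are at most $2H$ of them. Unused states are unreachable.

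### A.2 The instance

Put

$$m=\frac N{8000}\min\Big\{C^\star-1,\frac1{HS}\Big\},\qquad n=2000m,\qquad g=\frac{\kappa}{4\sqrt m}.$$

By assumption $m\ge\kappa^2$, so $g\le1/4$.

There is one root $s_0$, placed in layer $H-1$ in the episodic setting. Action 1 leads uniformly to $k$ leaves with reward $1$. Action 2 leads to a leaf $z$ with reward $1-g$. The entry probability and the data distribution are

$$p=\frac{Hkm}{\gamma(N-2n)},\qquad \mu=\Big(1-\frac{2n}N\Big)d^\star+\frac nN\big(\delta_{(s_0,2)}+\delta_{(z,1)}\big).$$

Since $2n/N\le(C^\star-1)/2\le1-1/C^\star$, the instance belongs to $\mathsf{MDP}(C^\star)$. Also $p\le HSm/N\le1$. Each expert leaf has mean count $m$.

### A.3 The algorithm chooses action 2

Consider the event that every expert leaf has count at most $4m$, and that $(s_0,2)$ and $(z,1)$ have counts at least $n/4$. For Algorithm 3, require this in each of its $T+1$ folds. By Chernoff's bound, each requirement fails with probability at most $e^{-m}\le e^{-\kappa^2}$. For all three algorithms, $e^{\kappa^2}$ is at least $2S$ times the number of folds. The event therefore has probability at least $1/2$.

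Unobserved pairs have nonpositive $Q$-values, and in the discounted setting the sink has value zero. On the event, each expert leaf has value at most $1-\kappa/\sqrt{4m}=1-2g$. Hence

$$Q(s_0,1)\le\gamma(1-2g),\qquad Q(s_0,2)\ge\gamma(1-g)-\frac{4\kappa}{\sqrt n}>\gamma(1-2g),$$

where we used $4\kappa/\sqrt n=16g/\sqrt{2000}<g/2$. So action 2 is chosen.

For Algorithm 3, the first inequality holds at every iteration and the second from iteration 2 on. Its monotone update returns the action with the largest $Q$-value over all iterations, which is again action 2.

The risk is at least $\gamma pg/2\ge Hk\kappa\sqrt m/(8N)$. Substituting $m$ proves the theorem. ∎

## Appendix B: Proof of Theorem 3

Put $R=2^{-21}S^\theta$. Suppose, for a contradiction, that

$$\text{the risk is at most }R\,\Psi(C)\text{ on }\mathsf{MDP}(C),\text{ for every }C\in[1+S^{-6},S^6].\tag{2}$$

Define

$$n_-=\frac N{S^6},\quad n_+=\frac N{S^3},\quad\eta=\frac3{S^3},\quad g_-=\frac1{\sqrt{Sn_-}},\quad\omega=\frac R{\sqrt{n_+}}.$$

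Then $n_-\ge S$ and $\omega\le g_-/\sqrt S$. Below, $o(1)$ is bounded by a function of $S$ alone that tends to zero. We take $S_0$ large, so that in particular $k\ge S/5$. In the discounted setting, all layer indices refer to the single backup.

### B.1 Two consequences of the risk bound

A *gadget* is a root together with its leaves, with a prescribed mean count $N\mu(s,a)$ for each pair. Definition 1 forces sinks to have value zero. In the discounted setting this is because $0\le V\le\gamma V$ there. The values and the decision in a gadget therefore depend only on the gadget's own samples. In our gadgets all values lie in $[0,1]$.

Each gadget below has total mean count at most $3n_+$. The laws $\mathrm{Binomial}(N,q)$ and $\mathrm{Poisson}(Nq)$ are within total variation distance $q$ (Barbour and Hall, 1984). Applying this to the total count, the gadget's data are within distance $\eta$ of the *Poisson model*, in which the pairs have independent Poisson counts with the same means. From now on, $\mathbb P$ refers to this model.

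**Lemma 1.** *Consider a gadget, in any layer where it fits, whose two root actions differ in true value by $\Delta>0$. Let $n\in[n_-,n_+]$.*

*(a) Suppose there is at most one leaf, all mean counts are at most $n_+$, and the better root action is terminal with mean count $n$. Then*

$$\mathbb P(\text{the worse action is chosen})\le\frac{5R}{\Delta\sqrt n}+\eta.$$

*(b) Suppose action 1 is better, has mean count $km/\gamma$, and leads uniformly to $k$ leaves, each with mean count $m\le n_+/S$. Suppose action 2 is terminal with mean count $n$. Then*

$$\mathbb P(\text{action 2 is chosen})\le\frac{15R\sqrt{n/S}}{\Delta m}+\eta.$$

*Proof.* (a) Take $k$ copies of the gadget, each with entry probability $1/k$. They use $\mu$-mass at most $3kn_+/N\le1/2$. Spread the remaining mass over the auxiliary pairs in proportion to $d^\star$.

The ratio $d^\star/\mu$ is at most $2$ on auxiliary pairs, and at most $C:=N/(kn)\in[2,S^6]$ on the optimal root actions. The optimal policy visits no other pair. Moreover,

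$$\Psi(C)\le\sqrt{5/n}+1/n\le5/\sqrt n.$$

The risk equals $\Delta$ times the error probability of one copy. Apply (2) and pass to the Poisson model.

(b) Take one copy, with entry probability $p=Hkm/(\gamma(N-n))$, and let

$$\mu=(1-n/N)\,d^\star+(n/N)\,\delta_{(\text{root},2)}.$$

This gives the prescribed counts, and $Sm/(5N)\le p\le1$. The instance lies in $\mathsf{MDP}(C)$ for $C=(1-n/N)^{-1}\in[1+S^{-6},\,1+2n/N]$. Since $n\ge S$, we have $\Psi(C)\le3\sqrt{Sn}/N$. The risk equals $p\Delta$ times the error probability, and we conclude as before. ∎

### B.2 Values must be pessimistic

For a law $\nu$ on $[0,1]$, let $\bar\nu$ be its mean. Let $Z_h(m,\nu)$ be the value returned by $F_h$ when only action 1 is sampled, $\mathrm{Poisson}(m)$ times, with independent targets drawn from $\nu$. For an index algorithm, this is the score $\Phi_h$ of such a sample.

**Lemma 2 (No optimism).** *Let $h\ge2$, or let the algorithm be stationary. For all $m\le n_+$, all $\nu$ and all $x>0$,*

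$$\mathbb P\big(Z_h(m,\nu)\ge\bar\nu+x\big)\le\frac{40\omega}x+2\eta.$$

*Proof.* For a stationary algorithm $Z_h$ does not depend on $h$, so assume $h\ge2$. We may also assume $\bar\nu+x\le1$.

Take a root in layer $h-1$ whose actions both have mean count $n_+$. Action 1 leads to a leaf with reward law $\nu$ and mean count $m$. The value $Z$ of this leaf has the law of $Z_h(m,\nu)$. Action 2 is terminal with reward $\gamma(\bar\nu+x/2)$, so it is better by at least $x/4$. By Lemma 1(a), action 1 is chosen with probability at most $20\omega/x+\eta$.

Now condition on $Z=z\ge\bar\nu+x$. The root's input has exactly the law it would have if action 1 were terminal with reward $\gamma z$. In that gadget, action 1 is better by at least $x/4$. By Lemma 1(a), the conditional probability of choosing action 2 is at most $20\omega/x+\eta$.

One of the two actions is always chosen, so adding the bounds proves the claim. ∎

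Call layer $h$ *$(m,g)$-pessimistic* if some law $\nu$ satisfies

$$\mathbb P\big(Z_h(m,\nu)\le\bar\nu-g\big)\ge1/2.$$

**Lemma 3 (Forced pessimism).** *Every layer covered by Lemma 2 is $(n_-,g_0)$-pessimistic, where $g_0=1/(8\sqrt{n_-})$.*

*Proof.* With $\mathrm{Bernoulli}(1/2)$ targets, Lemma 2 gives $\mathbb P(Z_h\ge1/2+g_0)=o(1)$. Let $\nu=\mathrm{Bernoulli}(1/2+2g_0)$. The KL divergence between the two Poisson samples is

$$n_-\,\mathrm{KL}\big(\nu\,\|\,\mathrm{Bernoulli}(1/2)\big)\le16n_-g_0^2=1/4.$$

By Pinsker's inequality their total variation distance is below $0.36$. Under $\nu$, therefore, $Z_h<1/2+g_0=\bar\nu-g_0$ with probability at least $0.64-o(1)$. ∎

### B.3 Pessimism is amplified

Put $\beta=\sqrt S/(2^{17}R)=16S^{1/2-\theta}$. Define the *strength* of a pair $(m,g)$ as $\lambda=\beta g\sqrt m$.

**Lemma 4 (Amplification).** *Suppose layer $h+1$ is $(m,g)$-pessimistic, where $h\ge1$, $m\ge n_-$, $g\ge g_-$, and the strength satisfies $1\le\lambda\le\sqrt S/32$. Put $n=(32\lambda)^2m$.*

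*(a) We have $\lambda^2\le\sqrt S/32$.*

*(b) For an index algorithm, if Lemma 2 covers layer $h$, then layer $h$ is $(n,g/32)$-pessimistic. This pair has strength $\lambda^2$.*

*Proof.* The counts are in range, because

$$m=\frac{\lambda^2}{(\beta g)^2}\le\frac S{g_-^2}=\frac{n_+}S,\qquad n_-\le n\le Sm\le n_+.$$

Let $\nu$ witness the pessimism of layer $h+1$. Values are nonnegative, so $\bar\nu\ge g$. Use the gadget of Lemma 1(b) with its root in layer $h$. Give the leaves reward law $\nu$, and give action 2 the deterministic reward $r_2=\gamma(\bar\nu-g/8)$.

*The algorithm must follow the expert.* Action 1 is better by $\Delta\ge g/16$, and $\sqrt n=32\beta gm$. By Lemma 1(b), action 2 is chosen with probability at most

$$7680R\beta/\sqrt S+\eta<0.06+\eta.\tag{3}$$

*The expert looks worse.* The leaf values $Z_1,\dots,Z_k$ are independent copies of $Z_{h+1}(m,\nu)$. By Hoeffding's inequality, with probability $1-o(1)$ at least $k/3$ of them are at most $\bar\nu-g$.

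By Lemma 2 and a union bound, with probability $1-o(1)$ none of them exceeds $\bar\nu+S^2\omega$. Integrating the bound of Lemma 2 gives

$$\mathbb E\min\{(Z_j-\bar\nu)_+,\,S^2\omega\}\le\omega\,(1+80\log S+6/S)=o(1)\cdot g.$$

By Markov's inequality, $\frac1k\sum_j(Z_j-\bar\nu)_+\le g/12$ with probability $1-o(1)$. So the average $\bar Z$ of the leaf values is at most $\bar\nu-g/3+g/12$ with probability $1-o(1)$. In particular, the event

$$\mathcal E=\{\gamma\bar Z\le r_2-g/16\}$$

has probability $1-o(1)$. Together with (3),

$$\mathbb P(\mathcal E\text{ holds and action 1 is chosen})\ge0.9.\tag{4}$$

*Part (a).* Condition on the leaf values. The targets of action 1 are then independent draws from the law $\nu'=\frac1k\sum_j\delta_{\gamma Z_j}$. The root's input has exactly the law it would have if action 1 were terminal with reward law $\nu'$ and mean count $km/\gamma\le n_+$.

On $\mathcal E$, action 2 is better in that gadget by at least $g/16$. Lemma 1(a) and (4) give $0.9\le80R/(g\sqrt n)+\eta$, so $g\sqrt n\le100R$. Therefore

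$$\lambda^2=\frac{\beta g\sqrt n}{32}\le\frac{100\,\beta R}{32}\le\frac{\sqrt S}{32}.$$

*Part (b).* Let $I_1,I_2$ be the scores of the two root actions. Given the leaves, $I_1$ has the law of $Z_h(km/\gamma,\nu')$. By Lemma 2, $I_1\le\gamma\bar Z+g/32$ with probability $1-o(1)$.

Choosing action 1 requires $I_2\le I_1$. By (4), with probability at least $1/2$,

$$I_2\le\gamma\bar Z+g/32\le r_2-g/32.$$

Since $I_2$ has the law of $Z_h(n,\delta_{r_2})$, layer $h$ is $(n,g/32)$-pessimistic. The strength is $\beta g\sqrt n/32=\lambda^2$. ∎

### B.4 Putting the pieces together

By Lemma 3, the last layer is $(n_-,g_0)$-pessimistic. The strength of this pair is

$$\lambda_0=\beta/8=2S^{1/2-\theta}\in[2,\,2S^{1/4}],$$

so Lemma 4 applies.

**General backups.** With $\theta=1/4$ we have $\lambda_0^2=4\sqrt S$, which contradicts Lemma 4(a).

**Index algorithms.** Apply Lemma 4 repeatedly, moving one layer earlier each time. The $j$-th application shows that

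$$\lambda_0^{2^j}\le\sqrt S/32.\tag{5}$$

If its root layer is covered by Lemma 2, it also produces a pair of strength $\lambda_0^{2^j}$, with count at least $n_-$ and gap $32^{-j}g_0$.

By (5) and $\lambda_0\ge2$, we have $2^j\le\log_2S$. The gap is thus at least $g_0/(\log_2S)^5\ge g_-$. So the new pair again satisfies the hypotheses of Lemma 4.

In the episodic setting we can make $H-1$ applications, with roots in layers $H-1,\dots,1$. For $\theta=1/2-2^{-H}$ we have $\lambda_0^{2^{H-1}}\ge\sqrt S$, which contradicts (5).

For a stationary algorithm, pessimism of one layer is pessimism of every layer. The argument can then be repeated indefinitely with the same two layers. For $\theta=1/2$ we have $\lambda_0=2$, and (5) eventually fails. ∎

## Appendix C: Proofs of Theorems 2 and 4

Write $C=C^\star$. Let $M_s$ be the number of samples at $s$ whose action differs from $\pi^\star(s)$, and let $M=\sum_sM_s$. Define

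$$n_s=\max\{N(s,\pi^\star(s)),L\},\qquad w(s)=\sqrt{L/n_s},\qquad o(s)=H\,d^\star(s,\pi^\star(s)).$$

Let $e^\star(s)=e(s,\pi^\star(s))$ if $N(s,\pi^\star(s))\ge L$, and $e^\star(s)=0$ otherwise.

### C.1 The clean event

**Lemma 5.** *With probability at least $1-1/N$, the following all hold:*

1. *$|\hat r(s,a)-r(s,a)+\gamma(\hat P_{s,a}-P_{s,a})V|\le Hu(s,a)$ for every observed pair;*
2. *$o(s)\le2HCn_s/N$ for every $s$;*
3. *$M\le2N(C-1)+L$.*

*Proof.* Put $\ell=L/4$. For the first claim, condition on all pairs $(s_i,a_i)$, which fixes the penalties. In the episodic setting, the values in the next layer are independent of the outcomes sampled at $s$, and Hoeffding's inequality applies directly.

In the discounted setting, let $V^{s,c}$ solve (1) with the equation at $s$ replaced by $V(s)=c\in[0,H]$. This vector lies in $[0,H]^S$ and is independent of the outcomes sampled at $s$. By contraction it is $1$-Lipschitz in $c$ in the supremum norm, and $V=V^{s,V(s)}$.

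Apply Hoeffding's inequality for each pair and each $c\in\{0,H/N,\dots,H\}$, and round $V(s)$ to this grid. Except with probability $2SA(N+1)e^{-\ell}$, the error at every observed pair is at most

$$H\sqrt{\frac{\ell}{2N(s,a)}}+\frac HN\le Hu(s,a).$$

For the second claim, it suffices that $N\mu(s,\pi^\star(s))\le2n_s$. This is automatic if the left side is at most $2L$. Otherwise Chernoff's bound shows that it fails with probability at most $e^{-\ell}$.

For the third, $M$ is binomial with mean at most $N(1-1/C)$, and $\mathbb P(M\ge2\,\mathbb EM+\ell)\le e^{-\ell}$.

The total failure probability is at most $6SANe^{-\ell}=1/N$. ∎

Failure of this event adds at most $H/N$ to the risk. We work on the event from now on.

### C.2 Two bounds on the underestimation

Let $D=V^\star-V$. By Lemma 5, $Q\le r+\gamma PV$, and hence $V\le V^{\hat\pi}\le V^\star$. If $V(s)>0$, the chosen action is observed and its value is not clipped. At least half of its penalty then remains as underestimation:

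$$D(s)\ge H\,(u+e)(s,\hat\pi(s)).\tag{6}$$

In the other direction, $r+\gamma PV-Q\le\min\{H,\,3H(u+e)\}$ at every pair. Applying this at $\pi^\star(s)$ gives

$$D(s)\le3H\big(w(s)+e^\star(s)\big)+\gamma P_{s,\pi^\star(s)}D.\tag{7}$$

For a measure $\sigma$, let $o_\sigma=\sum_{t\ge0}\sigma(\gamma P_{\pi^\star})^t$ be the unnormalized state occupancy of $\pi^\star$ started from $\sigma$. Then $|o_\sigma|\le H|\sigma|$ and $o_\rho=o$. Iterating (7) gives

$$\langle\sigma,D\rangle\le3H\langle o_\sigma,\,w+e^\star\rangle.\tag{8}$$

For every measure $o'\le o$, Cauchy–Schwarz and Lemma 5 give

$$\langle o',w\rangle\le\sqrt{2HCSL\,|o'|/N}.\tag{9}$$

Let $\Gamma=3H\langle o,e^\star\rangle$. Taking $\sigma=\rho$,

$$J(\pi^\star)-J(\hat\pi)\le3H^2\sqrt{2CSL/N}+\Gamma.\tag{10}$$

For VI-LCB, $\Gamma=0$. For the first two surcharges in Theorem 4, we have $e^\star\le S^{1/4}w$ and $e^\star\le t_1w$, so (9) bounds $\Gamma$. For the third, the sum of $n_s$ over the support of $e^\star$ is at most $\hat M$. Hence

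$$\Gamma\le3H^2\sqrt{SL/\hat M}\,\min\{1,\,2C\hat M/N\}\le3H^2\sqrt{2CSL/N}.\tag{11}$$

This proves both theorems for $C\ge2$. It also proves the $\sqrt{SC/N}$ part of Theorem 2 for every $C$.

### C.3 The first disagreement

Assume now that $C\le2$, and put

$$\varepsilon=\frac{\sqrt{SL(M+SL)}}N\le2L\,\Psi(C).$$

Run $\pi^\star$ from $\rho$, and let $T$ be the first time at which $\hat\pi(s_T)\ne\pi^\star(s_T)$. Define $\sigma(s)=\mathbb E[\gamma^T\mathbf 1\{T<\infty,\,s_T=s\}]$, with the dataset held fixed. The policies agree before time $T$, so

$$J(\pi^\star)-J(\hat\pi)=\langle\sigma,V^\star-V^{\hat\pi}\rangle\le\langle\sigma,D\rangle.$$

By the Markov property, $\sigma\le o_\sigma\le o$. Thus (9) gives, for every $\sigma'\le\sigma$,

$$\langle o_{\sigma'},w\rangle\le2H\sqrt{SL|\sigma'|/N}.\tag{12}$$

Let $\mathcal B=\{s:N(s,\pi^\star(s))\le36M_s\}$. By Lemma 5,

$$o(\mathcal B)\le144H(M+SL)/N.\tag{13}$$

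Split $\sigma=\sigma_0+\sigma_1$ into its parts on and off $\mathcal B$. By (12) and (13),

$$\langle o_{\sigma_0},w\rangle\le24H^{3/2}\varepsilon.\tag{14}$$

At a state in the support of $\sigma_1$, we have $\mathrm{maj}(s)=\pi^\star(s)\ne\hat\pi(s)$. The tie-breaking rule forces $V(s)>0$. So (6) applies there, with $1\le N(s,\hat\pi(s))\le M_s\le M$. If $M=0$, then $\sigma_1=0$.

### C.4 Proof of Theorem 2 and of Theorem 4, parts 1 and 3

Let $\tau=1$, $S^{1/4}$ and $\sqrt S$ for these three algorithms, respectively. For the last, note that $\hat M\le\max\{M,1\}$. By (6), $D\ge H\tau\sqrt{L/M}$ on the support of $\sigma_1$. Together with (8) and (12), this shows that $X=\langle\sigma_1,D\rangle$ satisfies

$$|\sigma_1|\le\frac{X\sqrt{M/L}}{H\tau},\qquad X\le6H^2\sqrt{SL|\sigma_1|/N}+\Gamma.$$

Eliminating $|\sigma_1|$ gives $X\le\sqrt{XY}+\Gamma$, where $Y=36H^3S\sqrt{LM}/(\tau N)$. Hence $X\le Y+2\Gamma$. Adding the contribution of $\sigma_0$ from (8) and (14),

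$$J(\pi^\star)-J(\hat\pi)\lesssim H^{5/2}\varepsilon+\frac{H^3S\sqrt{LM}}{\tau N}+\Gamma.\tag{15}$$

For VI-LCB, $\Gamma=0$ and $M\le2N(C-1)+L$. The right side of (15) is then $\lesssim H^3L\big(S\sqrt{(C-1)/N}+S/N\big)$. Combined with (10), this proves Theorem 2.

In general, the middle term of (15) is at most $H^3\varepsilon\sqrt S/\tau$.

- For part 1, $e^\star\le S^{1/4}w\mathbf 1_{\mathcal B}$. Then (9) and (13) give $\Gamma\le72H^2S^{1/4}\varepsilon$.
- For part 3, the first inequality in (11) gives $\Gamma\le12H^2\varepsilon$.

Substituting into (15) and using $\varepsilon\le2L\Psi(C)$ proves both parts. ∎

### C.5 Proof of Theorem 4, part 2

On layer $h$ we have $w+e^\star\le t_hw$, and $t_1\ge\dots\ge t_H=1$. Set $t_{H+1}=0$. By (8) and (14),

$$\langle\sigma_0,D\rangle\le72H^{5/2}t_1\varepsilon.$$

Let $s$ be a state of layer $h$ in the support of $\sigma_1$. Since $n_s>36M_s$, inequality (6) gives

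$$D(s)\ge Ht_h\sqrt{L/M_s}\ge6Ht_h\,w(s).$$

Iterating (7) gives

$$D(s)\le3Ht_h\,w(s)+3Ht_{h+1}\langle o_{\delta_s},w\rangle.$$

The first term on the right is at most $D(s)/2$, so $D(s)\le6Ht_{h+1}\langle o_{\delta_s},w\rangle$.

Let $\sigma_{1,h}$ be the restriction of $\sigma_1$ to layer $h$, and let $X_h=\langle\sigma_{1,h},D\rangle$. Using (12),

$$|\sigma_{1,h}|\le\frac{X_h\sqrt{M/L}}{Ht_h},\qquad X_h\le12H^2t_{h+1}\sqrt{SL|\sigma_{1,h}|/N}.$$

Since $t_{h+1}^2/t_h\le S^{-2^{-H}}$, it follows that

$$X_h\le144H^3\,\frac{t_{h+1}^2}{t_h}\cdot\frac{S\sqrt{LM}}N\le144H^3S^{1/2-2^{-H}}\varepsilon.$$

Sum over $h$, add the contribution of $\sigma_0$, and recall that $t_1=S^{1/2-2^{-H}}$ and $\varepsilon\le2L\Psi(C)$. This proves the claim. ∎
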